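\documentclass[]{article}
\usepackage{fullpage, amsmath, amsthm, amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def \B {\mathcal{B}}
\def \C {\mathcal{C}}
\def \X {\mathcal{X}}
\def \E {\mathbb{E}}
\def \R {\mathbb{R}}

\begin{document}
\title{Stochastic Optimization with Importance Sampling\\ under Relative Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Zhang showed that importance sampling minimizes a regularized average of $n$ smooth convex losses with $O(n+K)$ samples per digit of accuracy, where $K$ is the average condition number measured in a norm. Accelerated methods have since lowered this to $O(n+\sqrt{nK})$. If the curvature of each loss is instead measured against the regularizer or the mirror map, one obtains a relative condition number $\kappa\le K$, which can be smaller by an arbitrary factor. We give a method that, under the same assumptions, needs
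\[
O\big(n+\kappa\log(2K/\kappa)\big)
\]
gradient evaluations per digit, so that the norm enters only through a logarithm. Its mirror steps use a sum of dilated copies of the mirror map. For polynomial and self-concordant mirror maps no norm is needed at all. We also prove that, once $K/\kappa$ is polynomially large, every randomized first-order method needs $\Omega(n+\kappa\min\{n,\log(K/\kappa)\}\log(1/\epsilon))$ evaluations, even if it knows the regularizer. In this regime the dependence on $\kappa$ cannot be accelerated and the logarithm cannot be removed.
\end{abstract}

\section{Introduction}
Many learning problems ask for the minimizer of $\frac1n\sum_i\phi_i(w)+\lambda r(w)$, with convex losses $\phi_i$ and a regularizer $r$. Suppose that $r$ is $1$-strongly convex and $\phi_i$ is $\beta_i$-smooth in some norm. Zhao and Zhang~\cite[Theorem 4]{ZZ} proved that proximal stochastic dual coordinate ascent with importance sampling reaches an expected duality gap $\epsilon$ within
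\[
(n+K)\log\frac{n+K}{\epsilon}\quad\text{iterations},\qquad K=\sum_{i=1}^n\frac{\beta_i}{\lambda n}.
\]
The number $K$ compares the largest curvature of a loss with the smallest curvature of the regularizer, although these may occur at unrelated points. A pointwise comparison uses constants $L_i\le\beta_i$ for which $L_ir-\phi_i$ is convex, and gives $\kappa=\sum_iL_i/(\lambda n)$. Full gradient mirror descent is governed by $\kappa$, but it pays $n$ gradients in every step.

This paper determines how far the benefit of sampling extends from $K$ to $\kappa$. The table lists the number of component gradients used, with the logarithm of the inverse accuracy omitted.
\begin{center}
\begin{tabular}{|l|l|}\hline
Method & Gradient evaluations\\\hline\hline
Dual ascent with importance sampling~\cite{ZZ} & $n+K$\\
Accelerated finite-sum methods~\cite{LZ,Kat,Varag} & $n+\sqrt{nK}$\\
Full gradient mirror descent~\cite{BBT,LFN} & $n+n\kappa$\\
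Bregman variance reduction with a gain factor $G$~\cite{DEH} & $n+G\kappa$\\\hline
This paper (Theorem~\ref{thm:main}) & $n+\kappa\log(2K/\kappa)$\\\hline
\end{tabular}
\end{center}
For example, if $\kappa=n$ and $K=n^3$, the first three rows are at least $n^2$ and the last is $O(n\log n)$. If the mirror map has condition number $G$, which is the general global bound on the gain in the fourth row, then $K\le G\kappa$ and we replace $G$ by $\log(2G)$. Our bound is never worse than that of~\cite{ZZ} by more than a constant factor, and it also holds for the duality gap. It covers the stochastic mirror descent setting of~\cite{ZZ} with smooth losses too, where the rate obtained there is $O(\log T/T)$.

The difficulty is the following. The noise of a variance reduced gradient depends on the curvature along the whole segment from the current point to the snapshot, while a mirror step sees only the curvature near the current point. We therefore add to the mirror map its copies dilated about the snapshot by the factors $2,4,8,\dots$. An elementary inequality, valid for every differentiable convex function, shows that this sum controls the noise. The resulting step does not involve the data, and it is separable when the mirror map and the regularizer are. For a general mirror map it can cost more than an ordinary mirror step; our theorems count gradient evaluations.

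The number of copies produces the factor $\log(2K/\kappa)$, and we show that this factor is unavoidable. In the hard instance, each link of a chain is hidden in a codeword whose bits are divided among the losses. The same instance shows that relative smoothness with no further assumption gives sampling no advantage over full gradients.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:main} contains the method, its analysis and the lower bound. Two applications follow in Section~\ref{sec:app}, and Section~\ref{sec:conc} concludes. The paper is theoretical and reports no experiments.

\section{Related Work}\label{sec:related}
Sampling according to smoothness constants was analyzed in~\cite{ZZ,NSW,XZ}. Acceleration gives the rate $n+\sqrt{nK}$~\cite{LZ,Kat,Varag}, and sampling by square roots of the constants refines it to $n+\sum_i\sqrt{\beta_i/(\lambda n)}$ in Euclidean dual coordinate methods~\cite{AQRY}. For equal constants and the Euclidean regularizer these rates are optimal up to logarithms~\cite{WS,HLOY}. In that case $\kappa=K$, so these lower bounds leave open what happens when $\kappa\ll K$.

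Smoothness with respect to a mirror map already appears in~\cite{ZZ}. Its deterministic theory is developed in~\cite{BBT,LFN}. Acceleration is possible under a triangle scaling condition~\cite{HRX}. Dragomir, Taylor, d'Aspremont and Bolte~\cite{DTAB} showed that it is impossible in general, for a class of methods that access both the objective and the mirror map through oracles. That result does not apply to our method, which uses the mirror map in a different way. Our lower bound allows randomization and unlimited computation with the mirror map.

For stochastic methods, Hanzely and Richt\'arik~\cite{HR} obtain sublinear rates under a bound on the noise. The closest work to ours is that of Dragomir, Even and Hendrikx~\cite{DEH}, who prove linear rates for Bregman variance reduction. They assume a gain function that compares dual divergences at different points and scales, and their step size is divided by it. Under further regularity the gain tends to one near the solution, but globally it can be as large as the condition number of the mirror map. Nonconvex problems are treated in~\cite{LTAP}, and in~\cite{JZhang} under a local conditioning assumption. Finite sums under $(L_0,L_1)$-smoothness, a different relaxation, are studied in~\cite{RFGS}. We know of no earlier global bound that is within logarithms of $n+\kappa$ for general mirror maps.

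Several ingredients below are borrowed. The epochs and the control variate come from SVRG~\cite{JZ} and its importance sampled proximal version~\cite{XZ}. Our use of the midpoint with the snapshot resembles the negative momentum of~\cite{Kat}. The lower bound follows the usual scheme of revealing a random chain one link at a time, as in~\cite{WS}. The dilated mirror map, the contraction argument for it, and the coded chain are the contributions of this paper.

\section{Preliminaries}\label{sec:prelim}
\begin{definition}
For a convex function $h$ and a point $x$ with a specified subgradient $\nabla h(x)$, the Bregman divergence is $\B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge0$.
\end{definition}
We use the three-point identity and a consequence of convexity in the first argument:
\begin{align}
\B_h(a,c)&=\B_h(a,b)+\B_h(b,c)+\langle\nabla h(b)-\nabla h(c),a-b\rangle,\label{eq:three}\\
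\B_h(z+t(y-z),z)&\le t\,\B_h(y,z),\qquad t\in[0,1].\label{eq:ray}
\end{align}

\begin{definition}
A differentiable function $\phi$ is $L$-smooth relative to a convex function $\psi$ on a convex set $\X$ if $L\psi-\phi$ is convex on $\X$.
\end{definition}
In that case $\B_\phi\le L\B_\psi$ on $\X$, for every choice of subgradient of $\psi$. Indeed, the directional derivative of $L\psi-\phi$ at $x$ in the direction $y-x$ is at least $\langle L\nabla\psi(x)-\nabla\phi(x),y-x\rangle$.

\begin{definition}
Fix a norm. The function $\phi$ is $(1/\gamma)$-smooth on $\X$ if $\B_\phi(y,x)\le\frac1{2\gamma}\|y-x\|^2$ for $x,y\in\X$. The function $\psi$ is $\sigma$-strongly convex on $\X$ if, for $x,y\in\X$ and $t\in[0,1]$,
\[
t\psi(x)+(1-t)\psi(y)-\psi(tx+(1-t)y)\ge\tfrac\sigma2t(1-t)\|x-y\|^2 .
\]
\end{definition}
Strong convexity gives $\B_\psi(y,x)\ge\frac\sigma2\|y-x\|^2$.

\begin{prop}\label{prop:norm}
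If $\phi$ is $(1/\gamma)$-smooth and $\psi$ is $\sigma$-strongly convex in the same norm, then $\phi$ is $1/(\sigma\gamma)$-smooth relative to $\psi$.
\end{prop}
\begin{proof}
With $c=tx+(1-t)y$ we have $t\phi(x)+(1-t)\phi(y)-\phi(c)=t\B_\phi(x,c)+(1-t)\B_\phi(y,c)\le\frac{t(1-t)}{2\gamma}\|x-y\|^2$. Compare this with the inequality for $\psi$.
\end{proof}

\section{Importance Sampling under Relative Smoothness}\label{sec:main}
The problem is
\[
\min_{w\in\X}\ P(w):=f(w)+\lambda r(w),\qquad f(w)=\frac1n\sum_{i=1}^n\phi_i(w).
\]
The losses $\phi_i$ are convex and differentiable on an open convex set $U\subseteq\R^d$, $\lambda>0$, and $r$ is a proper convex function with domain $\X\subseteq U$. We treat two settings together.
\begin{itemize}
\item[(A)] The mirror map $\psi$ is convex and differentiable on $U$, and $P-\mu\psi$ is convex on $\X$ for some $\mu>0$.
\item[(B)] The mirror map is $\psi=r$, which need not be differentiable, and $\mu=\lambda$.
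\end{itemize}
They correspond to the mirror descent and dual ascent parts of~\cite{ZZ}. In both, $\phi_i$ is $L_i$-smooth relative to $\psi$ on $\X$, with $L_i>0$. A bar denotes an average over $i$, and $\kappa=\bar L/\mu$. We assume that $P$ has a minimizer $w^*$ and that the minimum in the update~\eqref{eq:step} below is attained. Both are automatic if $U=\R^d$, $r$ is closed and $\psi$ is strongly convex.

Every iterate $z$ carries a subgradient $s\in\partial r(z)$, and in setting (B) we take $\nabla\psi(z)=s$. Progress is measured by
\[
\Psi(z,s)=\langle\nabla f(z)+\lambda s,\ z-w^*\rangle .
\]
Since $\Psi(z,s)=P(z)-P(w^*)+\B_P(w^*,z)$, in both settings
\begin{equation}\label{eq:Psi}
\Psi(z,s)\ge P(z)-P(w^*)+\mu\B_\psi(w^*,z).
\end{equation}

\subsection{Variance Reduced Mirror Descent with Importance Sampling}
An epoch starts from a snapshot $(z,s)$. It uses a sampling distribution $p$ and a convex function $\chi$, called its kernel, whose domain is $U$ or $\X$. Put $g=\nabla f(z)+\lambda s$, $w^0=z$ and $v^0=0$. At step $t$ we draw $i_t\sim p$ independently and set
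\begin{align}
\xi^t&=(np_{i_t})^{-1}\big(\nabla\phi_{i_t}(w^t)-\nabla\phi_{i_t}(z)\big),\nonumber\\
w^{t+1}&\in\arg\min_w\Big[\big\langle\xi^t+\tfrac12g-\lambda s-v^t,\,w\big\rangle+\lambda r(w)+\chi(w)\Big].\label{eq:step}
\end{align}
The relative interiors of the domains of $r$ and $\chi$ meet. Hence the optimality condition supplies $s^{t+1}\in\partial r(w^{t+1})$ and $v^{t+1}\in\partial\chi(w^{t+1})$ with
\begin{equation}\label{eq:opt}
\xi^t+\tfrac12g+\lambda(s^{t+1}-s)=v^t-v^{t+1}.
\end{equation}
This is a proximal mirror step in which the subgradient of $P$ at the snapshot is given only half of its usual weight. We first state the property that $p$ and $\chi$ should have and show that it yields a contraction.

\begin{definition}
The pair $(p,\chi)$ is admissible at $z$ if $\chi\ge0$, $\chi(z)=0$, and for all $i$, all $x,y\in\X$ and every subgradient of $\chi$ at $x$,
\begin{equation}\label{eq:adm}
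\Big\langle\frac{\nabla\phi_i(x)-\nabla\phi_i(z)}{np_i},\ \frac{x+z}2-y\Big\rangle\le\B_\chi(y,x).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:epoch}
If $(p,\chi)$ is admissible at $z$, then for every $m\ge1$,
\[
\frac1m\sum_{t=1}^m\E\,\Psi(w^t,s^t)\le\frac12\Psi(z,s)+\frac2m\,\chi\Big(\frac{z+w^*}2\Big).
\]
\end{lemma}
\begin{proof}
Let $u=(z+w^*)/2$, and form $\B_\chi(\cdot,w^t)$ with the subgradient $v^t$. Note that $v^0=0\in\partial\chi(z)$ and $\B_\chi(u,w^0)=\chi(u)$. The inner product of~\eqref{eq:opt} with $w^{t+1}-u$ gives, by~\eqref{eq:three},
\[
\big\langle\xi^t+\tfrac12g+\lambda(s^{t+1}-s),\,w^{t+1}-u\big\rangle=\B_\chi(u,w^t)-\B_\chi(u,w^{t+1})-\B_\chi(w^{t+1},w^t).
\]
Add~\eqref{eq:adm} with $x=w^t$ and $y=w^{t+1}$. Since $(w^t+z)/2-u=(w^t-w^*)/2$,
\[
\tfrac12\langle\xi^t,w^t-w^*\rangle+\big\langle\tfrac12g+\lambda(s^{t+1}-s),\,w^{t+1}-u\big\rangle\le\B_\chi(u,w^t)-\B_\chi(u,w^{t+1}).
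\]
We split $w^{t+1}-u$ in two ways. From $w^{t+1}-u=(w^{t+1}-w^*)-\frac12(z-w^*)$ we get
\[
\tfrac12\langle g,w^{t+1}-u\rangle=\tfrac12\langle g,w^{t+1}-w^*\rangle-\tfrac14\Psi(z,s).
\]
From $w^{t+1}-u=\frac12(w^{t+1}-w^*)+\frac12(w^{t+1}-z)$ and the monotonicity of $\partial r$ we get
\[
\langle s^{t+1}-s,w^{t+1}-u\rangle\ge\tfrac12\langle s^{t+1}-s,w^{t+1}-w^*\rangle .
\]
Therefore
\[
\tfrac12\langle\xi^t,w^t-w^*\rangle+\tfrac12\langle\nabla f(z)+\lambda s^{t+1},w^{t+1}-w^*\rangle\le\tfrac14\Psi(z,s)+\B_\chi(u,w^t)-\B_\chi(u,w^{t+1}).
\]
Sum over $t=0,\dots,m-1$, noting that $\xi^0=0$. For the analysis draw one more index $i_m$, and add $\frac12\langle\xi^m,w^m-w^*\rangle\le\B_\chi(u,w^m)$, which is~\eqref{eq:adm} with $x=w^m$ and $y=u$. The result is
\[
\frac12\sum_{t=1}^m\big\langle\xi^t+\nabla f(z)+\lambda s^t,\,w^t-w^*\big\rangle\le\frac m4\Psi(z,s)+\chi(u).
\]
The indices $i_0,\dots,i_{t-1}$ determine $(w^t,s^t)$, and conditionally on them $\xi^t$ has mean $\nabla f(w^t)-\nabla f(z)$. So the $t$-th summand has expectation $\E\,\Psi(w^t,s^t)$. Multiply by $2/m$.
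\end{proof}

\subsubsection{Algorithm}
Lemma~\ref{lem:epoch} calls for an admissible kernel whose values are not much larger than those of $\bar L\B_\psi(\cdot,z)$. We obtain one from the next inequality. For fixed $z$, write $x_j=z+2^{-j}(x-z)$ and $y_j=z+2^{-j}(y-z)$.

\begin{lemma}\label{lem:dil}
If $\phi$ is convex and differentiable on $U$, then for all $x,y,z\in U$,
\[
\Big\langle\nabla\phi(x)-\nabla\phi(z),\ \frac{x+z}2-y\Big\rangle\le\sum_{j=0}^\infty2^j\B_\phi(y_j,x_j).
\]
\end{lemma}
\begin{proof}
Apply~\eqref{eq:three} with $(a,b,c)=(y_j,x_{j+1},x_j)$ and drop the two divergences on the right. Since $x_{j+1}-y_j=2^{-j}(x_1-y)$, this gives
\[
2^j\B_\phi(y_j,x_j)\ge\langle\nabla\phi(x_j)-\nabla\phi(x_{j+1}),\,x_1-y\rangle .
\]
The right side telescopes. Finally $\nabla\phi(x_j)\to\nabla\phi(z)$, because a differentiable convex function on an open set has a continuous gradient.
\end{proof}

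For $J\in\{0,1,\dots,\infty\}$ define the dilation of a convex function $h$ about $z$ by
\[
h_{z,J}(w)=\sum_{j=0}^J2^j\,\B_h\big(z+2^{-j}(w-z),\,z\big).
\]
It is convex and nonnegative, and it vanishes at $z$. If $h$ is differentiable and $J$ is finite, its Bregman divergence at $(y,x)$ is $\sum_{j\le J}2^j\B_h(y_j,x_j)$. By~\eqref{eq:ray}, the weights $2^j$ do not inflate its values:
\begin{equation}\label{eq:size}
2\,h_{z,J}\Big(\frac{z+w}2\Big)\le(J+1)\,\B_h(w,z).
\end{equation}
If $h$ is twice continuously differentiable, the $j$-th term is $O(2^{-j})$, so $h_{z,\infty}$ is finite.

\begin{prop}\label{prop:adm}
Let $p_i=M_i/(n\bar M)$ and $\chi=\bar M\psi_{z,J}$. This pair is admissible at $z$ in each of the following cases.
\begin{itemize}
\item[(i)] On $\X$, the map $\psi$ is $\sigma$-strongly convex and $\phi_i$ is $(1/\gamma_i)$-smooth in a common norm, $J$ is finite, and $M_i=L_i+2^{-J}\beta_i$ with $\beta_i=1/(\sigma\gamma_i)$.
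\item[(ii)] The map $\psi$ is twice continuously differentiable on $U$, $J=\infty$, and $M_i=L_i$.
\end{itemize}
\end{prop}
\begin{proof}
For every finite $J'\le J$ the function $L_i\psi_{z,J}-(\phi_i)_{z,J'}$ is convex on $\X$. Hence
\[
\sum_{j\le J}2^j\B_{\phi_i}(y_j,x_j)\le L_i\,\B_{\psi_{z,J}}(y,x).
\]
In case (i) the term $j=0$ makes $\psi_{z,J}$ $\sigma$-strongly convex, so
\[
\sum_{j>J}2^j\B_{\phi_i}(y_j,x_j)\le\sum_{j>J}\frac{2^{-j}}{2\gamma_i}\|y-x\|^2\le2^{-J}\beta_i\,\B_{\psi_{z,J}}(y,x).
\]
In both cases the right side of Lemma~\ref{lem:dil} for $\phi_i$ is at most $M_i\B_{\psi_{z,J}}(y,x)$. Division by $np_i=M_i/\bar M$ gives~\eqref{eq:adm}.
\end{proof}

Algorithm~\ref{alg} states the whole method. An epoch uses at most $n+2m$ gradient evaluations, and no vector is stored for individual examples.

\begin{algorithm}[ht]
\caption{Dilated Mirror Descent with Importance Sampling}\label{alg}
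\begin{algorithmic}
\STATE {\bf Input}: a distribution $p$, kernels $\chi_z$, an epoch length $m$, a point $z^0\in\X$ and $\tilde s^0\in\partial r(z^0)$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $(z,s)=(z^k,\tilde s^k)$, $g=\nabla f(z)+\lambda s$, $\chi=\chi_z$, $w^0=z$, $v^0=0$;
\STATE Draw $\tau$ uniformly from $\{1,\dots,m\}$;
\FOR{$t=0,\dots,\tau-1$}
\STATE Draw $i_t\sim p$ and compute $(w^{t+1},s^{t+1},v^{t+1})$ from \eqref{eq:step} and \eqref{eq:opt};
\ENDFOR
\STATE Set $(z^{k+1},\tilde s^{k+1})=(w^\tau,s^\tau)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
Write $\Psi_k=\Psi(z^k,\tilde s^k)$. The following theorem is our main result. Its requirement $L_i\le\beta_i$ can always be met, by Proposition~\ref{prop:norm}.

\begin{thm}\label{thm:main}
In setting (A) or (B), suppose that on $\X$ the map $\psi$ is $\sigma$-strongly convex and $\phi_i$ is $(1/\gamma_i)$-smooth in some norm. Let $\beta_i=1/(\sigma\gamma_i)$, $L_i\le\beta_i$ and $K=\bar\beta/\mu$. Run Algorithm~\ref{alg} with the pair of Proposition~\ref{prop:adm}(i) and
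\[
J=\lceil\log_2(K/\kappa)\rceil,\qquad m=\lceil8(J+1)\kappa\rceil .
\]
Then $\E P(z^k)-P(w^*)\le\E\Psi_k\le(3/4)^k\Psi_0$ for all $k$. In particular, for $\epsilon\le1/2$, expected suboptimality $\epsilon\Psi_0$ is reached with
\[
O\Big(\Big(n+\kappa\log\frac{2K}\kappa\Big)\log\frac1\epsilon\Big)
\]
gradient evaluations, where the constant is absolute.
\end{thm}
\begin{proof}
The choice of $J$ gives $\bar M\le2\bar L$. By~\eqref{eq:size} and~\eqref{eq:Psi},
\[
\frac2m\chi_{z^k}\Big(\frac{z^k+w^*}2\Big)\le\frac{2\bar L(J+1)}m\B_\psi(w^*,z^k)\le\frac{2\kappa(J+1)}m\Psi_k\le\frac14\Psi_k .
\]
By Lemma~\ref{lem:epoch}, the conditional expectation of $\Psi_{k+1}$ is at most $\frac34\Psi_k$. Iterate, and apply~\eqref{eq:Psi} once more.
\end{proof}

For a direct comparison with~\cite[Theorem 4]{ZZ} we turn to the dual objective
\[
D(\theta)=-\frac1n\sum_i\phi_i^*(-\theta_i)-\lambda r^*\Big(\frac1{\lambda n}\sum_i\theta_i\Big).
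\]
In that theorem $r$ is closed and $1$-strongly convex in a norm $\|\cdot\|$, with $r\ge r(0)=0$. Each $\phi_i$ is nonnegative on $\R^d$, has $\phi_i(0)\le1$, and is $(1/\gamma_i)$-smooth in a second norm bounded by $R\|\cdot\|$. This is setting (B) with $\sigma=1$ and $\beta_i=R^2/\gamma_i$.

\begin{cor}\label{cor:gap}
Under these assumptions, start the method of Theorem~\ref{thm:main} at $z^0=\tilde s^0=0$, and let $\theta_i^k=-\nabla\phi_i(z^k)$. Then
\[
\E[P(z^k)-D(\theta^k)]\le(1+K)^2(3/4)^k,\qquad K=\sum_{i=1}^n\frac{R^2}{\lambda n\gamma_i}.
\]
Thus $O\big((n+\kappa\log\frac{2K}\kappa)\log\frac{1+K}{\epsilon_P}\big)$ gradient evaluations give an expected duality gap of at most $\epsilon_P\le1/2$.
\end{cor}
\begin{proof}
As $f$ is nonnegative and $\bar\beta$-smooth, $\|\nabla f(0)\|_*^2\le2\bar\beta f(0)\le2\bar\beta$. Also $\frac\lambda2\|w^*\|^2\le\lambda r(w^*)\le P(0)\le1$. Hence $\Psi_0\le2\sqrt K\le1+K$.

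Write $z=z^k$. By Fenchel's equality, the gap $\Delta=P(z)-D(\theta^k)$ is the maximum over $y$ of $\langle\nabla f(z),z-y\rangle+\lambda r(z)-\lambda r(y)$. For the maximizer $y$ and $t\in[0,1]$, smoothness and strong convexity give
\[
P(w^*)\le P(z+t(y-z))\le P(z)-t\Delta+\tfrac t2\big(\bar\beta t-\lambda(1-t)\big)\|y-z\|^2 .
\]
The last term vanishes at $t=1/(1+K)$. So $\Delta\le(1+K)(P(z)-P(w^*))$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

{\bf Remark:} Since $\kappa(J+1)\le2K$, the bound is at most a constant multiple of that in~\cite{ZZ}. The ratio of the two condition number terms is of order $(K/\kappa)/\log(2K/\kappa)$, which is unbounded. When $K$ is close to $\kappa$ and larger than $n$, accelerated methods remain preferable.

Strong convexity of the objective can be dropped in the usual way.

\begin{cor}
Let $U=\R^d$, let $r$ be closed and $\psi$ differentiable, and keep the assumptions of Theorem~\ref{thm:main} except that $P$ is only convex. Let $g^0=\nabla f(z^0)+\lambda\tilde s^0$, and let $w^\circ\in\X$ satisfy $\B_\psi(w^\circ,z^0)\le D_0$. A point $z$ with $\E P(z)\le P(w^\circ)+\epsilon$ can be found with
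\[
O\Big(\Big(n+\frac{\bar LD_0}\epsilon\log\frac{2\bar\beta}{\bar L}\Big)\log\Big(2+\frac{D_0\|g^0\|_*^2}{\sigma\epsilon^2}\Big)\Big)
\]
gradient evaluations.
\end{cor}
\begin{proof}
Add $\mu\B_\psi(\cdot,z^0)$ to $\lambda r$, with $\mu=\epsilon/(2D_0)$. The new problem is in setting (A), and it suffices to solve it to accuracy $\epsilon/2$. By~\eqref{eq:Psi}, its minimizer satisfies $\frac{\mu\sigma}2\|z^0-w^*\|^2\le\Psi_0\le\|g^0\|_*\|z^0-w^*\|$. Hence $\Psi_0\le2\|g^0\|_*^2/(\mu\sigma)$, and Theorem~\ref{thm:main} applies.
\end{proof}

For two common families of mirror maps the losses need not be smooth in any norm.

\begin{thm}\label{thm:free}
In setting (A), run Algorithm~\ref{alg} with the pair of Proposition~\ref{prop:adm}(ii).
\begin{itemize}
\item[(i)] If $\psi$ is a polynomial of degree $q\ge2$ and $m\ge8\kappa(1+\log_2q)$, then $\E\Psi_k\le(3/4)^k\Psi_0$.
\item[(ii)] Let $\psi$ be standard self-concordant, $\delta\in(0,1)$ and $\hat\Psi\ge\Psi_0$. If $m\ge4\kappa\big(4+\log_2(1+\hat\Psi/(\delta\mu))\big)$, then with probability at least $1-\delta$ we have $\Psi_k\le(3/4)^k\hat\Psi/\delta$ for all $k$.
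\end{itemize}
\end{thm}
\begin{proof}
For (i), repeat the proof of Theorem~\ref{thm:main} with $\bar M=\bar L$, using Lemma~\ref{lem:size}(i) of the Appendix in place of~\eqref{eq:size}. For (ii), Lemma~\ref{lem:size}(ii) and~\eqref{eq:Psi} give the same conditional contraction whenever $\Psi_k\le\hat\Psi/\delta$. So $(4/3)^k\Psi_k$, stopped when it first exceeds $\hat\Psi/\delta$, is a nonnegative supermartingale. By the maximal inequality, it exceeds that level with probability at most $\delta$.
\end{proof}

\subsection{A Matching Lower Bound}
We consider randomized methods that know $r$, $U$, the norm and all constants, and may compute without restriction. They learn about the losses only through queries. A query is a pair $(i,w)$ with $w\in U$, and it returns $\phi_i(w)$ and $\nabla\phi_i(w)$. Throughout this subsection
\begin{equation}\label{eq:regime}
\kappa\ge352,\qquad0<\epsilon\le10^{-4},\qquad K/\kappa\ge\big(\kappa\ln(1/\epsilon)\big)^C,
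\end{equation}
where $C$ is a sufficiently large absolute constant.

\subsubsection{Construction}
Set $\lambda=1/\kappa$ and
\[
\alpha=\frac{176}\kappa,\quad\omega_k=(1-\alpha)^k,\quad T=\Big\lfloor\frac{\ln(1/\epsilon)}{4\alpha}\Big\rfloor,\quad\ell=16\Big\lfloor\frac{\log_2(K/\kappa)}{16}\Big\rfloor,\quad\eta=2^{-\ell/64},\quad\Lambda=\ln\frac1\eta .
\]
Then $\alpha\le1/2$ and $4\le T\le\kappa\ln(1/\epsilon)$. For large $C$,
\begin{equation}\label{eq:small}
\omega_T\ge e^{-2\alpha T}\ge\sqrt\epsilon,\qquad\eta T\le\tfrac1{32},\qquad\ell\,T(T+2)\,\eta^2\le\tfrac12 .
\end{equation}
By the Gilbert--Varshamov bound~\cite{MS}, a binary linear code of length $\ell$, dimension $k$ and minimum distance at least $\ell/4$ exists whenever $k\le(1-H_2(1/4))\ell$. Here $H_2$ is the binary entropy and $1-H_2(1/4)>0.18$. Fix such a code $\C$ of dimension $\ell/8$, so that $|\C|=\eta^{-8}$.

Coordinates are indexed by the words $\nu$ over the alphabet $\C$ with length $|\nu|\le T$. These words form a tree in which $\nu$ has the children $\nu c$, $c\in\C$. The feasible set consists of the unit flows,
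\[
\X=\Big\{w\ge0:\ w_\emptyset=1,\ \ w_\nu=\sum_{c\in\C}w_{\nu c}\ \text{ for }|\nu|<T\Big\},\qquad U=\{w:\|w\|_1<T+2\}.
\]
The regularizer is a shifted entropy. On $\X$ let
\[
r(w)=\sum_{\nu\ne\emptyset}\omega_{|\nu|}\,h(w_\nu),\qquad h(0)=h'(0)=0,\quad h''(t)=\frac2{\Lambda(t+\eta^{10})},
\]
and let $r=\infty$ elsewhere. On $[0,1]$ we have $0\le h'\le\frac2\Lambda\ln(1+\eta^{-10})\le22$ and $h''\ge1/\Lambda$.

The losses penalize flow that leaves a hidden path. Draw $c^1,\dots,c^T$ independently and uniformly from $\C$, and let $\pi_k=c^1\cdots c^k$, with $\pi_0=\emptyset$. For $k\le T$ and $j\le\ell$ let
\[
a_{k,j}(w)=\sum_{c\in\C:\ c_j\ne c^k_j}w_{\pi_{k-1}c}
\]
be the flow that reaches $\pi_{k-1}$ and then gets bit $j$ wrong. Let $\zeta$ be the continuously differentiable convex function that vanishes for $a\le\eta^2$, has $\zeta''(a)=1/(\Lambda a)$ on $(\eta^2,\eta)$, and is affine for $a\ge\eta$. Its final slope is $1$, so $\zeta(a)\ge a-\eta$.

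To divide the bits among the losses, let $b_{ij}$ be $n$ times the length of $[\frac{i-1}n,\frac in]\cap[\frac{j-1}\ell,\frac j\ell]$. Then $\sum_jb_{ij}=1$ and $\frac1n\sum_ib_{ij}=\frac1\ell$. We say that loss $i$ holds bit $j$ if $b_{ij}>0$. Each loss holds at most $\ell/n+2$ bits. Finally,
\begin{equation}\label{eq:hard}
\phi_i(w)=\sum_{k=1}^T\omega_k\sum_{j=1}^\ell b_{ij}\,\zeta\big(a_{k,j}(w)\big).
\end{equation}

\subsubsection{Analysis}
\begin{lemma}\label{lem:hard}
This instance satisfies the assumptions of Theorem~\ref{thm:main} in setting (B), with $L_i=1$ and $\beta_i=K/\kappa$. For $z^0=\arg\min r$ and $\tilde s^0=0$ it has $\Psi_0\le1$. Every $w\in\X$ with $w_{\pi_T}\le1/2$ satisfies $P(w)-P(w^*)\ge\omega_T/32$.
\end{lemma}
\begin{proof}
Let $w\in\X$, let $S$ be a set of siblings, and put $a=\sum_{\nu\in S}w_\nu$. If $\zeta''(a)\ne0$ then $a\ge\eta^2\ge|S|\eta^{10}$, so $\sum_{\nu\in S}(w_\nu+\eta^{10})\le2a$. For any direction $e$, the Cauchy--Schwarz inequality gives
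\[
\zeta''(a)\Big(\sum_{\nu\in S}e_\nu\Big)^2\le\frac{2a}{\Lambda a}\sum_{\nu\in S}\frac{e_\nu^2}{w_\nu+\eta^{10}}=\sum_{\nu\in S}h''(w_\nu)e_\nu^2 .
\]
The $k$-th term of~\eqref{eq:hard} involves only nodes of depth $k$, and $\sum_jb_{ij}=1$. Hence $r-\phi_i$ is convex on $\X$. In the norm $\|e\|^2=\sum_\nu\omega_{|\nu|}e_\nu^2$, the function $r$ is $(1/\Lambda)$-strongly convex. Also $\phi_i$ is $(\eta^{-10}/\Lambda)$-smooth, because $\zeta''\le\eta^{-2}/\Lambda$ and $|S|\le\eta^{-8}$. The ratio of these constants is $\eta^{-10}\le2^\ell\le K/\kappa$.

By Jensen's inequality on each level, $z^0$ is the uniform flow. For $k\ge2$ we have $a_{k,j}(z^0)\le\eta^8$, so only the term $k=1$ contributes to $\nabla f(z^0)$. This gradient and $w^*$ are nonnegative vectors, and $\zeta'\le1$. Thus $\Psi_0\le\langle\nabla f(z^0),z^0\rangle\le1$.

For the last claim let $\rho_k=w_{\pi_{k-1}}-w_{\pi_k}\ge0$ be the flow that leaves the path at level $k$. The minimum distance of $\C$ gives $\frac1\ell\sum_ja_{k,j}(w)\ge\rho_k/4$. So the $k$-th term of $f(w)$ is at least $\omega_k(\rho_k/4-\eta)$.

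Fix $k$, and modify $w$ below $\pi_{k-1}$ by sending all the flow at that node down the hidden path. The terms of $f$ with index at least $k$ become zero, and the others do not change. The regularization term grows by at most
\[
22\lambda\sum_{t=k}^T\omega_t(\rho_k+\dots+\rho_t)\le\frac{22\lambda}\alpha\sum_{t=k}^T\omega_t\rho_t=\frac18\sum_{t=k}^T\omega_t\rho_t .
\]
Consequently $P(w)-P(w^*)\ge S_k:=\sum_{t=k}^T\omega_t(\rho_t/8-\eta)$ for every $k$. Summation by parts gives
\[
\frac{1-w_{\pi_T}}8-\eta T=\frac{S_1}{\omega_1}+\sum_{k=2}^TS_k\Big(\frac1{\omega_k}-\frac1{\omega_{k-1}}\Big)\le\frac{P(w)-P(w^*)}{\omega_T}.
\]
The left side is at least $1/16-1/32$, by~\eqref{eq:small}.
\end{proof}

\begin{thm}\label{thm:lower}
Let $n\ge1$ and assume~\eqref{eq:regime}. Consider the instances of Theorem~\ref{thm:main} in setting (B) with $L_i=1$, $\beta_i=K/\kappa$, $\lambda=1/\kappa$, $z^0=\arg\min r$ and $\tilde s^0=0$. If a randomized method makes at most $N$ queries and has expected suboptimality at most $\epsilon\Psi_0$ on all of them, then
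\[
N=\Omega\Big(n+\kappa\min\Big\{n,\ \log\frac K\kappa\Big\}\log\frac1\epsilon\Big).
\]
\end{thm}
\begin{proof}
We bound the error averaged over a random instance, so we may fix the random bits of the method. We may also assume that its output is always feasible, and we count the output as one more query. Let
\[
N_0=1+\Big\lfloor\frac{\ell}{16(\ell/n+2)}\Big\rfloor,\qquad\text{so that}\qquad\frac{\min\{n,\ell\}}{48}\le N_0\le\ell .
\]
Suppose that $N<TN_0$. Group the queries into at most $T$ consecutive rounds of at most $N_0$ queries each. Run the method against a truncated oracle, which in round $k$ uses only the first $k$ terms of~\eqref{eq:hard}. Its answer to $(i,w)$ is determined by $\pi_{k-1}$ and the bits of $c^k$ that loss $i$ holds. Accordingly we disclose $\pi_{k-1}$ at the start of round $k$, and these bits with each answer.

When a query $w$ of round $k$ is chosen, at most $(N_0-1)(\ell/n+2)\le\ell/16$ bits of $c^k$ have been disclosed. The disclosed information determines $w$. Conditionally on it, $c^k$ is uniform on an affine subspace of $\C$ with at least $2^{\ell/16}=\eta^{-4}$ elements.

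Call a child of $\pi_{k-1}$ heavy if the sum of $|w_\nu|$ over its subtree exceeds $\eta^2$. Since $w\in U$, there are at most $(T+2)\eta^{-2}$ heavy children. So $\pi_k$ is heavy with probability at most $(T+2)\eta^2$. By~\eqref{eq:small} and a union bound, with probability at least $1/2$ this happens for no query.

On that event, at each query of round $k$ we have $a_{k',j}(w)\le\eta^2$ for all $k'>k$. The omitted terms and their gradients vanish, so the run coincides with the run against the true oracle. Moreover the output has $w_{\pi_T}\le\eta^2\le1/2$. By Lemma~\ref{lem:hard} and~\eqref{eq:small}, the average suboptimality is at least $\sqrt\epsilon/64>\epsilon\ge\epsilon\Psi_0$, a contradiction. Hence $N\ge TN_0$, which gives the second term.

For the first term take $U=\X=\R$ and $r(w)=w^2/2$. Let one uniformly random loss be $\pm nw$, with a uniformly random sign, and let the others vanish. Then $w^*=\mp1/\lambda$ and $\Psi_0=1/\lambda$. If $N\le n/2$, this loss is never queried with probability at least $1/2$. On that event the output does not depend on the sign, and its mean suboptimality is at least $1/(2\lambda)$. The average error is then at least $\Psi_0/4$. So $N>n/2$.
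\end{proof}

{\bf Remark:} In setting (B), the full gradient step $w^{t+1}=\arg\min_w[\langle\nabla f(w^t),w\rangle+\lambda r(w)+\bar L\B_r(w,w^t)]$ of~\cite{BBT,LFN} satisfies
\[
P(w^{t+1})-P(w)\le\bar L\B_r(w,w^t)-(\bar L+\lambda)\B_r(w,w^{t+1})\qquad(w\in\X).
\]
Taking $w=w^t$ shows that $P(w^t)$ is nonincreasing. Taking $w=w^*$ and telescoping bounds the error after $t$ steps by $\Psi_0/((1+1/\kappa)^t-1)$. Now use this method if $n<\log(K/\kappa)$, and Theorem~\ref{thm:main} otherwise. Under~\eqref{eq:regime} and for $n\le\kappa\log(K/\kappa)$, the minimax number of queries is therefore
\[
\Theta\Big(\kappa\min\Big\{n,\ \log\frac K\kappa\Big\}\log\frac1\epsilon\Big).
\]
For larger $n$, the upper and lower bounds differ only by the factor $\log(1/\epsilon)$ on the term $n$. Letting $K\to\infty$ shows that with relative smoothness alone, $\Omega(n\kappa\log(1/\epsilon))$ queries are necessary. Some further assumption, such as those in Theorems~\ref{thm:main} and~\ref{thm:free}, is thus indispensable.

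\section{Applications}\label{sec:app}
An admissible kernel stays admissible if we add a differentiable convex function whose value and gradient vanish at $z$. We use this to replace the infinite sum by explicit kernels in two problems whose losses are not smooth in any norm.

\subsection{Quartic Regression}
Let $\phi_i(w)=\frac14(x_i^\top w-y_i)^4$ with $x_i\ne0$, and $\psi(w)=r(w)=\frac12\|w\|_2^2+\frac14\|w\|_2^4$. We have
\[
(1+\|w\|_2^2)I\preceq\nabla^2r(w)\preceq(1+3\|w\|_2^2)I,
\]
so we may take $L_i=3\|x_i\|_2^2(\|x_i\|_2^2+y_i^2)$. The Hessian of $r_{z,\infty}$ at $w$ is $\sum_j2^{-j}\nabla^2r(z+2^{-j}(w-z))$, which is at most $6(1+\|w\|_2^2+\|z\|_2^2)I$. Therefore the following pair is admissible:
\[
p_i=\frac{L_i}{n\bar L},\qquad\chi_z(w)=\bar L\big(6\B_r(w,z)+3\|z\|_2^2\|w-z\|_2^2\big).
\]
Since $\min_a\int_0^1(1-t)(1-at)^2dt=1/6$, Taylor's formula gives $\B_r(w,z)\ge\frac16\|z\|_2^2\|w-z\|_2^2$. Thus $\chi_z\le24\bar L\B_r(\cdot,z)$. By Lemma~\ref{lem:epoch}, \eqref{eq:ray} and~\eqref{eq:Psi}, epochs of length $\lceil96\kappa\rceil$ contract $\E\Psi_k$ by $3/4$. The update~\eqref{eq:step} reduces to one cubic equation for $\|w\|_2$. Reaching expected suboptimality $\epsilon\Psi_0$ therefore costs $O(d(n+\kappa)\log(1/\epsilon))$ operations, from any starting point.

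\subsection{Logarithmic Loss on the Simplex}
Poisson likelihoods, mixture weights and log-optimal portfolios lead to minimizing the average $f$ of $\phi_i(w)=-\ln(x_i^\top w)$ over the simplex, where the $x_i$ are nonnegative and nonzero. Let $U$ be the positive orthant and $\psi(w)=-\sum_c\ln w_c$, which is standard self-concordant. Jensen's inequality gives $(x_i^\top e)^2/(x_i^\top w)^2\le\sum_ce_c^2/w_c^2$, so $L_i=1$. Let $r$ be the restriction of $\psi$ to the simplex, and for $\epsilon\le1$ set $\lambda=\mu=\epsilon/(4d\ln(4/\epsilon))$.

Mix a minimizer of $f$ with the uniform vector, giving the latter weight $\epsilon/4$. The resulting point has $f\le\min f+\epsilon/2$ and $\lambda r\le\lambda\min r+\epsilon/4$. Hence $\Psi_k\le\epsilon/4$ implies $f(z^k)\le\min f+\epsilon$. Starting at the uniform vector with $\tilde s^0=0$, we have $\Psi_0=\frac1n\sum_ix_i^\top w^*/x_i^\top z^0-1\le d$. Theorem~\ref{thm:free}(ii) then gives accuracy $\epsilon$, with probability $1-\delta$, after
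\[
\widetilde O(n+d/\epsilon)
\]
gradient evaluations, where logarithms of $d$, $1/\epsilon$ and $1/\delta$ are hidden. For comparison, full gradient mirror descent with this $\psi$ uses $\widetilde O(nd/\epsilon)$, and the stochastic method of~\cite{TCL} uses $\widetilde O(d/\epsilon^2)$.

An explicit kernel is available here too. In one coordinate put $\iota(t)=((1-t)z+tw)^{-2}$. Then $\psi''_{z,\infty}(w)=\sum_j2^{-j}\iota(2^{-j})$ and $\int_0^1\iota=1/(zw)$. For $j\ge1$ we have $\iota\ge\iota(2^{-j})/4$ on $[2^{-j-1},2^{-j}]$. For $j\ge0$, monotonicity gives $\iota\le\iota(2^{-j})+\iota(2^{-j-1})$ on the same interval. Integrating and summing,
\[
\psi''_{z,\infty}(w)\le\frac1{w^2}+\frac8{zw}\le13\,\psi''_{z,\infty}(w).
\]
So, with epochs $13$ times longer, we may use
\[
\chi_z(w)=\sum_c\varphi(w_c/z_c),\qquad\varphi(t)=t-1-\ln t+8(t\ln t-t+1).
\]
Each update consists of $d$ monotone scalar equations coupled by one Lagrange multiplier.

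\section{Conclusion}\label{sec:conc}
Under the assumptions of Zhao and Zhang, the condition number $K$ in the importance sampling bound can be replaced by $\kappa\log(2K/\kappa)$, where $\kappa$ measures smoothness relative to the regularizer or mirror map. When $K/\kappa$ is polynomially large and $n\ge\log(K/\kappa)$, this term is optimal up to a constant factor. We have not determined the optimal rate for smaller $K/\kappa$, where acceleration also plays a role. Nor do we know whether the same bound can be reached with only one ordinary mirror step for $\psi$ per iteration.

\section*{Appendix}
\begin{lemma}\label{lem:size}
Let $z,w\in U$, $B=\B_\psi(w,z)$ and $\Sigma=2\psi_{z,\infty}((z+w)/2)$.
\begin{itemize}
\item[(i)] If $\psi$ is a convex polynomial of degree $q\ge2$, then $\Sigma\le2(1+\log_2q)B$.
\item[(ii)] If $\psi$ is standard self-concordant, then $\Sigma\le(4+\log_2(1+B))B$.
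\end{itemize}
\end{lemma}
\begin{proof}
Put $b(t)=\B_\psi(z+t(w-z),z)/t$. Then $\Sigma=\sum_{k\ge1}b(2^{-k})$, and $0\le b\le B$ on $(0,1]$ by~\eqref{eq:ray}.

In case (i), $b$ is a polynomial of degree less than $q$ with $b(0)=0$. Markov's inequality for polynomials, applied to $b-B/2$ on $[0,1]$, gives $|b'|\le q^2B$ and hence $b(t)\le q^2Bt$. The first $\lceil2\log_2q\rceil$ terms of $\Sigma$ are each at most $B$, and the remaining ones sum to at most $B$.

In case (ii), let $\rho^2=(w-z)^\top\nabla^2\psi(z)(w-z)$. By~\cite[Theorems 4.1.7 and 4.1.8]{Nes},
\[
B\ge\rho-\ln(1+\rho)\ge\frac{\rho^2}{2(1+\rho)},\qquad t\,b(t)\le-t\rho-\ln(1-t\rho)\le t^2\rho^2\quad\text{if }t\rho\le\tfrac12 .
\]
Let $k_0=\lceil\log_2(1+\rho)\rceil$. The terms with $k>k_0$ sum to at most $2^{-k_0}\rho^2\le2B$. Also $\rho-1\le\rho^2/(1+\rho)\le2B$, so $k_0\le2+\log_2(1+B)$. The claim follows from $\Sigma\le(k_0+2)B$.
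\end{proof}

\end{document}
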